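\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bbm,parskip,hyperref}

\newcommand{\I}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\LDn}{\widehat{\mathrm{LD}}_n}
\newcommand{\bb}{\mathfrak{b}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Uniform limit theorems for the lens depth and its level sets, without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cholaquidis, Fraiman and Moreno showed that the empirical lens depth converges uniformly on compact subsets of a metric space when spheres carry no mass. We prove that the convergence is uniform on the whole space, and we quantify it. Our main result holds for every distribution on a complete separable metric space. It bounds the uniform error, with no logarithmic loss, by the empirical process of the distance ranks. If these ranks form a Donsker class, the depth satisfies a functional central limit theorem. For Gaussian data in a Hilbert space, with covariance $\Sigma$ and no dominant eigenvalue, the uniform error has exact order $\min\{1,\operatorname{tr}\Sigma/(n\operatorname{tr}\Sigma^2)^{1/2}\}$, and the entire level sets and their boundaries converge in Hausdorff distance at rate $n^{-1/2}$. For data of dimension $D\geq3$ in a general metric space, with distances of bounded density, the minimax rate is $n^{-1/D}$, and the empirical depth attains it.
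\end{abstract}

\section{Introduction}

A depth function orders the points of a space from the centre of a distribution outwards, and its level sets serve as quantile regions. The halfspace depth \cite{tukey} and the simplicial depth \cite{liu90} were defined through the linear structure of $\R^d$. The lens depth \cite{liu11} uses only comparisons of distances, so it makes sense in any metric space \cite{kvl,cfgm,gnf}.

Let $X,X_1,X_2,\dots$ be iid with law $P$ on a complete separable metric space $(M,d)$. Write $B(a,r)$ for a closed ball and $A(a,b)=B(a,d(a,b))\cap B(b,d(a,b))$ for the lens of $a$ and $b$. The lens depth and its empirical version are
$$\LD(x)=\PP\big(x\in A(X_1,X_2)\big),\qquad \LDn(x)=\binom n2^{-1}\sum_{i<j\leq n}\I_{A(X_i,X_j)}(x).$$
Plug-in estimation of the level sets is governed by the uniform error
$$\Delta_n(T)=\sup_{x\in T}|\LDn(x)-\LD(x)|,\qquad T\subset M.$$

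Cholaquidis, Fraiman and Moreno \cite[Theorem 4]{cfm} obtained $\Delta_n(K)\to0$ almost surely (a.s.) for compact $K$, when spheres are $P$-null. They deduced the consistency of the level sets, and of their boundaries, after intersection with $K$. They also treated $T=M=\R^d$, and gave a limit law on compact manifolds under a Vapnik--Chervonenkis (VC) condition. As far as we know, the uniform results available for the lens depth still rely on compactness or on a VC condition, or else assume the Donsker property of the influence functions; see \cite{gnf} and the recent work \cite{lyu}. In an infinite dimensional Hilbert space, compact sets have empty interior and the VC condition fails. Results on the whole of such a space concern other depths, such as the spherical depth \cite{fgm}, kernel depths \cite{wynne} and the spatial depth \cite{gyk}.

We remove these restrictions by comparing the lens depth with the \emph{distance ranks}
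\begin{equation}\label{ranks}
u_x(a)=P\{b:\ d(a,b)\geq d(a,x)\},\qquad a,x\in M.
\end{equation}
These are, in essence, the distance profiles of \cite{dubey} and the metric distribution function of \cite{wang}. Unlike indicators of lenses, they are often Lipschitz. With $P_n$ the empirical measure and $C$ a universal constant, we show that for every $M$, $P$ and $T$,
$$\E\Delta_n(T)\leq C\Big(\E\sup_{x\in T}|(P_n-P)u_x|+n^{-1/2}\Big).$$
Consistency on all of $M$ follows, and so do rates, which we prove to be sharp in two quite different settings.

Section \ref{notation} fixes the notation and quotes three tools. Section \ref{cons} contains the inequality above and the consistency theorem. The limit law is in Section \ref{asymptotic}, and level sets are treated in Section \ref{levsec}. Section \ref{models} gives the sharp rates, for Gaussian data in a Hilbert space and for finite dimensional data in a general space. The proofs are collected in the Appendix.

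\section{Preliminaries}\label{notation}

Throughout, $n\geq2$ and $T$ is a nonempty Borel subset of $M$. The letters $c,C$ denote positive universal constants, which may change from line to line; any other dependence is shown by a subscript. We write $Qf=\int f\,dQ$. Our random suprema are those of jointly Borel functions over Borel sets, so they are universally measurable. The Hausdorff distance is
$$d_H(F,F')=\max\Big\{\sup_{x\in F}d(x,F'),\ \sup_{x\in F'}d(x,F)\Big\},\qquad d_H(\emptyset,\emptyset)=0,$$
and $W_1$ is the Wasserstein distance of order one.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs, independent of the data. For $s\in\R^m$ and a nonempty bounded set $S\subset\R^m$, put
$$\|s\|_p=\Big(\frac1m\sum_{i=1}^m|s_i|^p\Big)^{1/p},\qquad \bb(S)=\E\sup_{s\in S}\frac1{\sqrt m}\sum_{i=1}^m\varepsilon_is_i .$$
Note that $\bb$ is invariant under translations. The first tool combines \cite[Theorem 1.1]{bl} with the majorizing measure theorem \cite{tal}.

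\begin{theorem}[Bednorz and Lata{\l}a (2014), Talagrand (1987)]\label{bern}
There are sets $S_1,S_2\subset\R^m$ with $S\subset S_1+S_2$, sets $\mathcal N_j\subset\R^m$ with $|\mathcal N_0|=1$ and $|\mathcal N_j|\leq2^{2^j}$, and maps $\pi_j:S_2\to\mathcal N_j$, such that
$$\sup_{s\in S_1}\sqrt m\,\|s\|_1\leq C\bb(S),\qquad \sup_{s\in S_2}\sum_{j\geq0}2^{j/2}\|s-\pi_js\|_2\leq C\bb(S).$$
\end{theorem}

For the second, see \cite[Theorem 4.12]{lt} and \cite[Theorem 2.5]{bl}.

\begin{theorem}[Talagrand]\label{contr}
(a) If $\varphi_i:\R\to\R$ are $1$-Lipschitz and vanish at $0$, then $\E\sup_{S}|\sum_i\varepsilon_i\varphi_i(s_i)|\leq2\,\E\sup_S|\sum_i\varepsilon_is_i|$.

(b) If $\|s\|_2\leq\sigma$ on $S$, then for $t>0$,
$$\PP\Big(\sup_{s\in S}m^{-1/2}\sum_i\varepsilon_is_i>\bb(S)+t\sigma\Big)\leq2e^{-t^2/C}.$$
\end{theorem}

The third is \cite[Theorem 2.6]{gnsu}. For a covariance operator $\Sigma$ with eigenvalues $\tau_1\geq\tau_2\geq\cdots$, let $\tau=\sum_j\tau_j$ and $\Lambda_k=(\sum_{j\geq k}\tau_j^2)^{1/2}$. Hilbert norms are denoted by $|\cdot|$.

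\begin{theorem}[G\"otze, Naumov, Spokoiny and Ulyanov (2019)]\label{dens}
Let $G$ be a Gaussian element of a separable Hilbert space, whose covariance $\Sigma$ has rank at least two. For every $z$, the variable $|G-z|^2$ has a density bounded by $C(\Lambda_1\Lambda_2)^{-1/2}$.
\end{theorem}

\section{Uniform consistency of $\LDn$}\label{cons}

Let $R_n(T)=\E\sup_{x\in T}|(P_n-P)u_x|$, with $u_x$ as in \eqref{ranks}. Our main theorem makes no assumption on $P$.

\begin{theorem}\label{main}
For every Borel probability $P$ on $M$,
$$\E\Delta_n(T)\leq C\big(R_n(T)+n^{-1/2}\big).$$
Moreover, $\PP(\Delta_n(T)>\E\Delta_n(T)+t)\leq e^{-nt^2/2}$ for $t>0$. In particular, $R_n(T)\to0$ implies $\Delta_n(T)\to0$ a.s.
\end{theorem}

The proof starts from the factorization
$$\I_{A(a,b)}(x)=e_x(a,b)\,e_x(b,a),\qquad e_x(a,b)=\I\{d(a,b)\geq d(a,x)\},$$
and uses two lemmas. The first is a weak form of the classical oscillation bounds for the empirical process on the line.

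\begin{lemma}\label{osc}
For a Borel function $\xi:M\to\R$, let
$$\kappa_m(\xi)=\sup_{I}\frac{\sqrt m\,|(P_m-P)\{\xi\in I\}|}{(P\{\xi\in I\}+1/m)^{1/8}},$$
where $I$ ranges over all intervals. Then $\E\kappa_m(\xi)^4\leq C$.
\end{lemma}

The second is the key step. It lets the two factors have different indices, and shows that the index of the second factor may range over all of $M$ at almost no cost.

\begin{lemma}\label{chain}
Fix $a_1,\dots,a_m\in M$ and a Borel probability $Q$ on $M$. Define $v(x)\in\R^m$ and $Z(x,y)$ by
$$v_i(x)=\int e_x(a_i,b)\,Q(db),\qquad Z(x,y)=\frac1{\sqrt m}\sum_{i=1}^m\varepsilon_i\int e_x(a_i,b)e_y(b,a_i)\,Q(db).$$
Then $\E\sup_{y\in M}|Z(x,y)|\leq2$ for each $x$ and, with $\Gamma=\bb(v(T))$,
$$\E\sup_{x,x'\in T}\ \sup_{y\in M}|Z(x,y)-Z(x',y)|\leq C(\Gamma+\sqrt\Gamma).$$
\end{lemma}

The idea of chaining in one index, with the supremum over the other kept inside each increment, is due to Maurer \cite{maurer}. Chu and Raginsky \cite{chu} combined it with Theorem \ref{bern}. What is special to lenses is that balls with a common centre are nested. This gives a square root bound on the mean increments, and that bound is summable along the chain.

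We say that $P$ has \emph{no ties} if $\PP(d(X_1,X_2)=d(X_1,X_3))=0$. Equivalently, for $P$-almost every $a$, all the spheres $\{b:d(a,b)=r\}$ are $P$-null.

\begin{theorem}\label{convunif}
(a) If $P$ has no ties, then
$$\sup_{x\in M}|\LDn(x)-\LD(x)|\to0\quad a.s.$$
(b) If $d(a,X)$ has a density bounded by $L$ for every $a$ in the support of $P$, then $\E\Delta_n(M)\leq C\big(L\,\E W_1(P_n,P)+n^{-1/2}\big)$.
\end{theorem}

Part (a) contains Theorems 4 and 5 of \cite{cfm}. Their hypothesis is written $P(\partial B(x,\delta))=0$ for all $x$ and $\delta>0$, and we read it as saying that the distances $d(x,X)$ have no atoms. Null topological boundaries would not be enough, even for compact and locally connected $M$, as the next example shows.

\textit{Example.} Let $K_1,K_2$ be copies of $[0,1]$, with $d=2$ on $K_1\times K_2$, and let $P$ be uniform on their union. Enumerate as $F_1,F_2,\dots$ the nonempty proper subsets of $K_1$ that are finite unions of closed rational intervals. Adjoin as new points the functions $h=t\,d(\cdot,F_k)$ on $K_1$, for $k\geq1$ and $0\leq t\leq1/k$. Give them the supremum distance, and put $d(h,a)=2+h(a)$ on $K_1$ and $d(h,a)=2$ on $K_2$. Every ball meets $K_1\cup K_2$ in finitely many intervals, so its topological boundary is null. For $t>0$, the point $h$ lies in the lens of two observations exactly when one is in $F_k$ and the other is in $K_2$. Some $F_k$ of arbitrarily small length contains all the observations in $K_1$. Hence $\liminf\Delta_n(M)\geq1/2$ a.s.

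\section{Asymptotic distribution}\label{asymptotic}

Convergence in law is understood in the space $\ell^\infty(T)$ of bounded functions with the supremum norm, as in \cite{vw}. Put $g_x(a)=P\{b:x\in A(a,b)\}$.

\begin{theorem}[Limit law]\label{clt}
If $\{u_x:x\in T\}$ is a $P$-Donsker class, then $\sqrt n(\LDn-\LD)$ converges in law in $\ell^\infty(T)$ to a tight centred Gaussian process with covariance $4\operatorname{Cov}(g_x(X),g_y(X))$.
\end{theorem}

The hypothesis holds under a VC condition of the kind used in \cite[Theorem 6]{cfm}. Indeed, $\|u_x-u_y\|_{L^2(Q)}\leq\|e_x-e_y\|_{L^2(Q\otimes P)}$ for every $Q$. So if the $e_x$ form a VC class, the $u_x$ have polynomial uniform covering numbers. No such condition holds in an infinite dimensional Hilbert space: if $w_1,w_2,\dots$ are orthonormal, the point $|I|^{-1}\sum_{j\in I}w_j$ belongs to $A(w_i,0)$ exactly when $i\in I$.

The following corollary reaches such spaces. It uses a Hilbert space embedding, as \cite{wynne} does for depths that are themselves kernel means.

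\begin{corollary}\label{kernel}
Let $\psi:[0,\infty)\to(0,1]$ be continuous and strictly decreasing, with $\psi(0)=1$, and suppose that $\psi(d(x,y))$ is a positive definite kernel on $M$. Assume that for $P$-almost every $a$ the variable $\psi(d(a,X))$ has a density bounded by $L(a)$, where $L\in L^2(P)$. Then
$$\E\Delta_n(M)\leq C\|L\|_{L^2(P)}\,n^{-1/2},$$
and the limit law of Theorem \ref{clt} holds with $T=M$.
\end{corollary}

If $d^\gamma$ is conditionally negative definite for some $\gamma>0$, then $\psi(r)=e^{-\theta r^\gamma}$ and $\psi(r)=(1+r^\gamma)^{-\beta}$ give positive definite kernels for all $\theta,\beta>0$. This is the case for Hilbert spaces with $\gamma=2$, and for $L^p$ ($1\leq p\leq2$), spheres and metric trees with $\gamma=1$.

\section{Level set estimation}\label{levsec}

Since the depth converges uniformly on $M$, its level sets need not be intersected with a compact set. We use a quantitative form of the non-flatness condition of \cite{cuevas}, and the connectedness argument of that paper.

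\begin{definition}
For $\lambda>0$ and $\epsilon\geq0$, let $r_\lambda(\epsilon)\in[0,\infty]$ be the infimum of the $r>0$ with the following property. Every $x$ with $|\LD(x)-\lambda|\leq\epsilon$ lies in a connected subset of $B(x,r)$ that contains a point where $\LD>\lambda+\epsilon$ and a point where $\LD<\lambda-\epsilon$.
\end{definition}

The function $r_\lambda$ is nondecreasing. Let $H_n(\lambda)$ be the larger of
$$d_H\big(\{\LDn\geq\lambda\},\{\LD\geq\lambda\}\big)\quad\text{and}\quad d_H\big(\partial\{\LDn\geq\lambda\},\partial\{\LD\geq\lambda\}\big).$$

\begin{theorem}\label{levels}
Let $P$ have no ties. Then $H_n(\lambda)\leq r_\lambda(\Delta_n(M))$, and so $H_n(\lambda)\to0$ a.s.\ whenever $r_\lambda(0+)=0$. This last condition holds, in particular, if $M$ is locally connected, its closed balls are compact, and $\LD$ has no local extremum on $\{\LD=\lambda\}$.
\end{theorem}

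In the next section we bound $r_\lambda$ in a space whose balls need not be compact.

\section{An application to two families of models}\label{models}

\subsection{Gaussian data in a Hilbert space}

\begin{theorem}\label{gauss}
Let $M$ be a separable real Hilbert space and $P=N(\mu,\Sigma)$, with $\Sigma$ of rank at least two.

(a) For all $n\geq2$,
$$c\min\Big\{1,\frac{\tau}{\Lambda_1\sqrt n}\Big\}\leq\E\Delta_n(M)\leq C\min\Big\{1,\frac{\tau}{\sqrt{\Lambda_1\Lambda_2\,n}}\Big\}.$$

(b) The limit law holds in $\ell^\infty(M)$. Both the limit law and the rate $\E\Delta_n(M)=O(n^{-1/2})$ remain true for the law of $X+Y$, where $Y$ is any random element independent of $X$ with $\E|Y|^q<\infty$ for some $q>4$.

(c) We have $\LD(\mu)\geq1/2$. For every compact $J\subset(0,\LD(\mu))$, the quantity $\sup_{\lambda\in J}H_n(\lambda)$ tends to $0$ a.s.\ and is $O_{\PP}(n^{-1/2})$.
\end{theorem}

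No decay of the eigenvalues is needed beyond $\tau<\infty$. If $\tau_1^2\leq\frac12\operatorname{tr}\Sigma^2$, the two bounds in (a) agree up to a universal factor. Within this class, the empirical depth is uniformly accurate exactly when $n$ is large compared with the effective rank $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. When one eigenvalue dominates, the bounds differ by a factor of order at most $(\Lambda_1/\Lambda_2)^{1/2}$, and we do not determine the exact dependence on $\Sigma$.

\subsection{Finite dimensional data in a general space}

Suppose that, for some $D>2$ and all $\epsilon\leq\rho$, the support of $P$ can be covered by $(\rho/\epsilon)^D$ balls of radius $\epsilon$. Then $\E W_1(P_n,P)\leq C_D\rho\, n^{-1/D}$, see \cite{dudley,blg}. Under the assumption of Theorem \ref{convunif}(b) it follows that
\begin{equation}\label{rateD}
\E\Delta_n(M)\leq C_D(1+L\rho)\,n^{-1/D},
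\end{equation}
however large the ambient space is. No estimator does better in this generality, even when $M$ is compact.

\begin{theorem}\label{minimax}
For every integer $D\geq3$ there are a compact metric space $M$ and a closed set $K\subset M$, isometric to a subset of $(\R^D,\|\cdot\|_\infty)$, with the following property. Let $\mathcal P$ be the set of laws on $K$ such that $d(a,X)$ has a density bounded by $2D$ for all $a\in K$. Then
$$c_Dn^{-1/D}\leq\inf_{\widetilde L_n}\sup_{P\in\mathcal P}\E\sup_{x\in M}|\widetilde L_n(x)-\LD(x)|\leq\sup_{P\in\mathcal P}\E\Delta_n(M)\leq C_Dn^{-1/D},$$
where the infimum is over all estimators based on $X_1,\dots,X_n$.
\end{theorem}

\section*{Appendix}

\textit{Proof of Lemma \ref{osc}}

The preimage of an interval under a quantile function is an interval, so we may assume that $P$ is uniform on $[0,1)$ and $\xi$ is the identity. For $\delta=2^{-j}\in[1/m,1]$, divide $[0,1)$ into $1/\delta$ blocks of length $\delta$. Let $Y_B$ be the supremum of $\sqrt m|(P_m-P)(I)|$ over the subintervals $I$ of a block $B$. After symmetrization, a sum over $I$ is the difference of two partial sums of the signs of the ordered observations in $B$. The inequalities of Doob and Khintchine give
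$$\E Y_B^4\leq C\,\E P_m(B)^2\leq C(\delta^2+\delta/m)\leq C\delta^2 .$$
An interval of length at most $\delta$ meets at most two blocks. Thus the supremum $Y(\delta)$ over all such intervals satisfies $\E Y(\delta)^4\leq C\delta$. For each $I$, one of our $\delta$ satisfies $P(I)\leq\delta\leq2(P(I)+1/m)$. Hence $\E\kappa_m(\xi)^4\leq C\sum_\delta\delta^{-1/2}\,\E Y(\delta)^4\leq C$. \QEDB

\textit{Proof of Lemma \ref{chain}}

We first extend $Z$ to a process indexed by $\R^m\times M$. On $M\times(0,1)$, let $\bar Q$ be the product of $Q$ and Lebesgue measure, and define the randomized ranks
$$\zeta_i(b,w)=Q\{d(a_i,\cdot)>d(a_i,b)\}+w\,Q\{d(a_i,\cdot)=d(a_i,b)\}.$$
Each $\zeta_i$ is uniform on $(0,1)$ under $\bar Q$. The event $\{e_x(a_i,b)=1\}$ is contained in $\{\zeta_i\leq v_i(x)\}$, and both have probability $v_i(x)$, so they agree $\bar Q$-a.s. For $s\in\R^m$ put
$$\widetilde Z(s,y)=\frac1{\sqrt m}\sum_i\varepsilon_i\int\I\{\zeta_i\leq s_i\}\,e_y(b,a_i)\,d\bar Q .$$
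Then $\widetilde Z(v(x),y)=Z(x,y)$ and $\widetilde Z(0,y)=0$. Consider the random pseudometric $\Psi(s,s')=\sup_{y\in M}|\widetilde Z(s,y)-\widetilde Z(s',y)|$. The $i$th integral is $1$-Lipschitz in $s_i$, so
\begin{equation}\label{l1}
\Psi(s,s')\leq\sqrt m\,\|s-s'\|_1 .
\end{equation}

Next we bound the mean of $\Psi$. Fix $(b,w)$ and let $\alpha_i=\I\{\zeta_i\leq s_i\}-\I\{\zeta_i\leq s_i'\}$. Order the indices by decreasing $d(b,a_i)$. For every $y$, the set $\{i:e_y(b,a_i)=1\}$ is an initial segment in this order. By Doob's inequality,
$$\E\sup_y\Big|\sum_i\varepsilon_i\alpha_ie_y(b,a_i)\Big|\leq2\Big(\sum_i\alpha_i^2\Big)^{1/2}.$$
Integrate over $(b,w)$, and use Jensen's inequality and $\int\alpha_i^2\,d\bar Q\leq|s_i-s_i'|$. This gives
\begin{equation}\label{mean}
\E\Psi(s,s')\leq2\|s-s'\|_1^{1/2}\leq2\|s-s'\|_2^{1/2}.
\end{equation}
The choice $s=v(x)$, $s'=0$ proves the first assertion.

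The variable $\Psi(s,s')$ is a supremum of sums of signs whose coefficient vectors have $\|\cdot\|_2$-norm at most $\|s-s'\|_2$. By Theorem \ref{contr}(b) and \eqref{mean},
\begin{equation}\label{tail}
\PP\big(\Psi(s,s')>2\|s-s'\|_2^{1/2}+t\|s-s'\|_2\big)\leq2e^{-t^2/C}.
\end{equation}
Apply Theorem \ref{bern} to $S=v(T)$, and write $\mathcal N_0=\{p_0\}$. Let $\Theta$ be the least $t\geq0$ such that
$$\Psi(p,p')\leq2\|p-p'\|_2^{1/2}+t2^{j/2}\|p-p'\|_2\quad\text{for all }j\geq1,\ p\in\mathcal N_j,\ p'\in\mathcal N_{j-1}.$$
By \eqref{tail}, $\PP(\Theta>t)\leq2\sum_{j\geq1}2^{2^{j+1}}e^{-2^jt^2/C}$, whence $\E\Theta\leq C$.

For $s\in S_2$ let $\delta_j=\|\pi_js-\pi_{j-1}s\|_2$. Then $\sum_j2^{j/2}\delta_j\leq C\Gamma$. In particular $\delta_j\leq C\Gamma2^{-j/2}$, and so $\sum_j\delta_j^{1/2}\leq C\sqrt\Gamma$. Since $\Psi(s,\pi_js)\to0$ by \eqref{l1},
$$\Psi(s,p_0)\leq\sum_{j\geq1}\Psi(\pi_js,\pi_{j-1}s)\leq C\sqrt\Gamma+C\Theta\Gamma .$$
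By \eqref{l1}, adding an element of $S_1$ to $s$ increases the left side by at most $C\Gamma$. Thus $\E\sup_{s\in S}\Psi(s,p_0)\leq C(\Gamma+\sqrt\Gamma)$, and the triangle inequality finishes the proof. \QEDB

\textit{Proof of Theorem \ref{main}}

Let $m=\lfloor n/2\rfloor\geq n/3$, and let $P_m'$ be the empirical measure of $X_{m+1},\dots,X_{2m}$. The $U$-statistic $U_nf$ of a bounded symmetric kernel $f$ is the average of $(P_m\otimes P_m')f$ over all permutations of the sample. Also,
$$P_m\otimes P_m'-P\otimes P=(P_m-P)\otimes P_m'+P\otimes(P_m'-P).$$
For a family of such kernels, Jensen's inequality and symmetry therefore give
\begin{equation}\label{split}
\E\sup_f|U_nf-(P\otimes P)f|\leq\sum_{Q\in\{P,P_m'\}}\E\sup_f|((P_m-P)\otimes Q)f|.
\end{equation}
Fix either choice of $Q$, which is independent of $P_m$, and set
$$\nu(x,y)=\sqrt m\iint e_x(a,b)e_y(b,a)\,(P_m-P)(da)\,Q(db).$$
We must bound $\E\sup_T|\nu(x,x)|$. Take $v$, $Z$ and $\Gamma$ as in Lemma \ref{chain}, with $a_i=X_i$. Symmetrize conditionally on $Q$, and apply the lemma conditionally on the data. We obtain
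\begin{equation}\label{nu}
\E\sup_{x\in T}|\nu(x,x)|\leq2\,\E\sup_{x\in T}|Z(x,x)|\leq C(1+\E\Gamma).
\end{equation}

Let $\kappa^{(i)}$ be the variable $\kappa_m(d(X_i,\cdot))$ computed from $P_m'$. By Lemma \ref{osc}, applied given $X_i$, its fourth moment is at most $C$. Up to sign, $e_x(X_i,\cdot)$ and $(e_x-e_y)(X_i,\cdot)$ are indicators of sets $\{d(X_i,\cdot)\in I\}$. Hence, for all $x,y$,
\begin{align}
\sqrt m\,|v_i(x)-u_x(X_i)|&\leq2\kappa^{(i)},\label{v1}\\
\sqrt m\,|v_i(x)-v_i(y)-(u_x-u_y)(X_i)|&\leq\kappa^{(i)}\big(|u_x-u_y|(X_i)+1/m\big)^{1/8}.\label{v2}
\end{align}
(For $Q=P$ the left sides vanish.) By \eqref{v1} and desymmetrization \cite[Lemma 2.3.6]{vw},
$$\E\Gamma\leq\E\sup_{x\in T}\frac1{\sqrt m}\sum_i\varepsilon_iu_x(X_i)+C\leq2\sqrt m\,R_m(T)+C.$$
Jensen's inequality gives $mR_m(T)\leq nR_n(T)$. Together with \eqref{split} and \eqref{nu}, this proves the bound on $\E\Delta_n(T)$.

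Changing one observation changes $\Delta_n(T)$ by at most $2/n$. The tail bound is then the bounded differences inequality, and the last assertion follows from the Borel--Cantelli lemma. \QEDB

\textit{Proof of Theorem \ref{convunif}}

If $e_x(a,b)\neq e_x(a',b)$, then $|d(a,b)-d(a,x)|\leq2d(a,a')$. Therefore
\begin{equation}\label{equi}
\sup_{x\in M}|u_x(a)-u_x(a')|\leq\sup_{r\geq0}\PP\big(|d(a,X)-r|\leq2d(a,a')\big).
\end{equation}
In case (a), the Borel set $M_0$ of those $a$ for which $d(a,X)$ has no atoms has full measure. For $a\in M_0$, the right side of \eqref{equi} tends to $0$ as $a'\to a$. So $\{u_x:x\in M\}$ is uniformly bounded, and equicontinuous at each point of the separable space $M_0$. Weak convergence of measures is uniform over such a class \cite[Theorem 3.1]{rao}, and $P_n\to P$ weakly on $M_0$ a.s. By dominated convergence, $R_n(M)\to0$.

In case (b), \eqref{equi} shows that each $u_x$ is $4L$-Lipschitz on the support of $P$, so $R_n(M)\leq4L\,\E W_1(P_n,P)$. In both cases Theorem \ref{main} applies. \QEDB

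\textit{Proof of Theorem \ref{clt}}

On $T$, let $\varrho(x,y)=\|u_x-u_y\|_{L^2(P)}$, and let $N(\eta)$ be the covering number at radius $\eta$. We use three standard properties of a uniformly bounded Donsker class.
\begin{itemize}
\item[(i)] $N(\eta)<\infty$, and $\eta^2\log N(\eta)\to0$ as $\eta\to0$. This is Sudakov's minoration for the limit process \cite[Corollary 3.19]{lt}. Passing from the centred metric to $\varrho$ costs a factor $C/\eta$, since the means lie in $[0,1]$.
\item[(ii)] As $\eta\to0$,
$$\beta(\eta):=\limsup_m\E\sup_{\varrho(x,y)\leq\eta}\Big|\frac1{\sqrt m}\sum_{i\leq m}\varepsilon_i(u_x-u_y)(X_i)\Big|\to0 .$$
This follows from \cite[Corollary 2.3.12 and Lemma 2.3.6]{vw}; the means contribute at most $\eta$.
\item[(iii)] The variable $\hat\varrho_m(\eta)=\sup_{\varrho(x,y)\leq\eta}\|u_x-u_y\|_{L^2(P_m)}$ satisfies $\limsup_m\E\hat\varrho_m(\eta)\leq\eta$. Indeed, symmetrization and Theorem \ref{contr}(a) give $\E\sup_{x,y}|(P_m-P)(u_x-u_y)^2|\leq C(R_m(T)+m^{-1/2})\to0$.
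\end{itemize}
The finite dimensional distributions converge to the stated limit by Hoeffding's theorem \cite{hoeff}. By \cite[Theorems 1.5.4 and 1.5.7]{vw} and \eqref{split}, it remains to show that, for each of the two choices of $Q$,
\begin{equation}\label{aec}
\lim_{\delta\to0}\limsup_m\E\sup_{\varrho(x,y)\leq\delta}|\nu(x,x)-\nu(y,y)|=0 .
\end{equation}
Let $\delta\leq\eta$. Choose an $\eta$-net $z_1,\dots,z_N$ of $T$ with $N=N(\eta)$, and put $T_k=\{x\in T:\varrho(x,z_k)\leq2\eta\}$. Two points at distance at most $\delta$ lie in a common $T_k$. So the supremum in \eqref{aec} is at most $2I_1+I_2$, where
$$I_1=\max_k\sup_{x\in T_k}|\nu(x,x)-\nu(z_k,x)|,\qquad I_2=\max_k\sup_{\varrho(x,y)\leq\delta}|\nu(z_k,x)-\nu(z_k,y)|.$$

To bound $I_1$, let
$$\Gamma_*=\max_k\bb\big(v(T_k)-v(z_k)\big),\qquad\sigma=\max_k\sup_{x\in T_k}\|v(x)-v(z_k)\|_2 .$$
Given the data, $\sup_{x\in T_k}|Z(x,x)-Z(z_k,x)|$ has mean at most $C(\Gamma_*+\sqrt{\Gamma_*})$ by Lemma \ref{chain}, and its coefficient vectors have norm at most $\sigma$. Symmetrization, Theorem \ref{contr}(b) and a union bound over $k$ give
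$$\E I_1\leq C\big(\E\Gamma_*+\sqrt{\E\Gamma_*}+\sqrt{\log(2N)}\ \E\sigma\big).$$
Put $\bar\kappa=\|(\kappa^{(i)})_{i\leq m}\|_2$, so that $\E\bar\kappa^2\leq C$. By \eqref{v2}, $\sigma\leq\hat\varrho_m(2\eta)+2\bar\kappa/\sqrt m$. By \eqref{v2} and the inequalities of Cauchy--Schwarz and Jensen, replacing $v_i(x)-v_i(z_k)$ with $(u_x-u_{z_k})(X_i)$ changes $\Gamma_*$ by at most $\bar\kappa(\hat\varrho_m(2\eta)+1/m)^{1/8}$. From (ii) and (iii),
$$\limsup_m\E\sigma\leq2\eta,\qquad\limsup_m\E\Gamma_*\leq\beta(2\eta)+C\eta^{1/8}.$$
With (i), this shows that $\limsup_m\E I_1\to0$ as $\eta\to0$.

To bound $I_2$, let $\xi_{k,b}(a)$ equal $d(a,b)$ if $e_{z_k}(a,b)=1$, and $-1$ otherwise. Up to sign, $a\mapsto e_{z_k}(a,b)(e_x-e_y)(b,a)$ is the indicator of a set $\{\xi_{k,b}\in I\}$ of $P$-measure at most $|u_x-u_y|(b)$. Hence
\begin{align*}
|\nu(z_k,x)-\nu(z_k,y)|&\leq\int\kappa_m(\xi_{k,b})\big(|u_x-u_y|(b)+1/m\big)^{1/8}Q(db)\\
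&\leq\Big(\int\kappa_m(\xi_{k,b})^2\,Q(db)\Big)^{1/2}\big(\|u_x-u_y\|_{L^2(Q)}+1/m\big)^{1/8}.
\end{align*}
Lemma \ref{osc}, applied given $Q$, and (iii) yield $\limsup_m\E I_2\leq CN\delta^{1/8}$. Letting first $\delta\to0$ and then $\eta\to0$ proves \eqref{aec}. \QEDB

\textit{Proof of Corollary \ref{kernel}}

Write $\psi(d(x,y))=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is a continuous map from $M$ to the unit sphere of a separable Hilbert space. Restrict $a$ to a Borel set of full measure on which the density bound holds with $L(a)<\infty$. There $L\geq1$, because $\psi$ takes values in $(0,1]$. Put
$$\ell_x(a)=\langle L(a)\Phi(a),\Phi(x)\rangle,\qquad\varphi_a(s)=\PP\big(L(a)\psi(d(a,X))\leq s\big).$$
Then $u_x(a)=\varphi_a(\ell_x(a))$, and $\varphi_a$ is $1$-Lipschitz with $\varphi_a(0)=0$. By symmetrization and Theorem \ref{contr}(a),
$$R_n(M)\leq\frac4n\,\E\Big|\sum_{i\leq n}\varepsilon_iL(X_i)\Phi(X_i)\Big|\leq\frac{4\|L\|_{L^2(P)}}{\sqrt n}.$$
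Theorem \ref{main} gives the rate.

The class $\{\ell_x\}$ has bounded means, and it is Donsker by the central limit theorem for the Hilbert space valued variable $L(X)\Phi(X)$. Since $|u_x-u_y|\leq|\ell_x-\ell_y|$ pointwise, $\{u_x\}$ is Donsker by the theorem on Lipschitz transformations \cite[Theorem 2.10.6]{vw}. (To allow $\varphi_a$ to depend on $a$, adjoin the class consisting of a single Borel injection $M\to[0,1]$.) Now apply Theorem \ref{clt}. \QEDB

\textit{Proof of Theorem \ref{levels}}

We have $|\LD(x)-\LD(y)|\leq2P|u_x-u_y|$. As there are no ties, dominated convergence shows that $\LD$ is continuous. Let $\epsilon=\Delta_n(M)$ and $r>r_\lambda(\epsilon)$, and let $F,F'$ be the two level sets, in either order. If $x\in F\setminus F'$ or $x\in\partial F$, then $|\LD(x)-\lambda|\leq\epsilon$; in the second case this uses the continuity of $\LD$. Some connected subset of $B(x,r)$ then meets both $F'$ and its complement, and therefore also meets $\partial F'$. Thus $H_n(\lambda)\leq r$. The convergence follows from Theorem \ref{convunif}(a).

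For a fixed point $o$,
\begin{equation}\label{vanish}
\LD(x)\leq\PP\big(d(o,X_1)+d(X_1,X_2)\geq d(o,x)\big),
\end{equation}
so the level sets at positive levels are bounded. Under the last hypotheses of the theorem they are compact. Given $r>0$, cover $\{\LD=\lambda\}$ by finitely many connected open sets of diameter at most $r$, each of which meets it. Each contains points where $\LD>\lambda$ and points where $\LD<\lambda$. By compactness, they cover $\{|\LD-\lambda|\leq\epsilon\}$ for small $\epsilon$. Hence $r_\lambda(\epsilon)\leq r$ for small $\epsilon$. \QEDB

\textit{Proof of Theorem \ref{gauss}}

We may assume that $\mu=0$. By Theorem \ref{dens} there are no ties.

\emph{Upper bound and limit law.} Let $\theta=1/(16\tau)$, let $p_z$ be the density of $|X-z|^2$, and put $\chi(z)=\E e^{\theta|X-z|^2}$. The probability with density $e^{\theta|\cdot-z|^2}/\chi(z)$ with respect to $P$ is Gaussian. Its covariance has eigenvalues $\tau_j/(1-2\theta\tau_j)\geq\tau_j$. Theorem \ref{dens}, applied to it, gives
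\begin{equation}\label{tilt}
p_z(s)\leq C(\Lambda_1\Lambda_2)^{-1/2}\chi(z)\,e^{-\theta s}.
\end{equation}
So $e^{-\theta|X-a|^2}$ has a density bounded by $L(a)=C\tau(\Lambda_1\Lambda_2)^{-1/2}\chi(a)$. Moreover,
$$\E\chi(X)^2\leq\E e^{2\theta|X_1-X_2|^2}=\prod_j(1-8\theta\tau_j)^{-1/2}\leq(1-8\theta\tau)^{-1/2}=\sqrt2 .$$
Corollary \ref{kernel}, with $\psi(r)=e^{-\theta r^2}$, proves the upper bound in (a) and the first claim in (b).

For $X+Y$, let $\beta=q/4-1$. Use Theorem \ref{dens} when $s\leq4|z|^2$, and otherwise use \eqref{tilt} with $\chi(z)\leq Ce^{2\theta|z|^2}$. This gives
$$p_z(s)\leq C_{\Sigma,q}(1+|z|^2)^{1+\beta}(1+s)^{-1-\beta}.$$
Put $z=a-Y$ and average over $Y$. It follows that $(1+|X+Y-a|^2)^{-\beta}$ has a density bounded by a constant times $1+|a|^{q/2}$. This function is square integrable for the law of $X+Y$, so Corollary \ref{kernel} applies again.

\emph{Lower bound.} We use the log-concavity of Gaussian measures \cite{borell} and the inequality
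\begin{equation}\label{elem}
p^{1-t}\bar p^{\,t}\geq p+tp(\bar p-p),\qquad0\leq p\leq\bar p\leq1,\quad0\leq t\leq1,
\end{equation}
which follows from $\log(\bar p/p)\geq\bar p-p$. Put $W=(X_1+X_2)/2$ and $V=(X_1-X_2)/2$. These are independent with law $N(0,\Sigma/2)$, and $A(X_1,X_2)=W+A_V$, where
$$A_v=A(v,-v)=\{z:|z|^2+2|\langle z,v\rangle|\leq3|v|^2\}$$
is convex and symmetric. Let $G\sim N(0,3\Sigma/2)$ be independent of $V$, and let $F_v(r)=\PP(G\in rA_v)$. This function of $r>0$ is nondecreasing and log-concave.

We evaluate the error at the random point $x_n=n^{-1/2}\sum_{i\leq n}X_i$, whose law is $P$. Each side of the triangle $X_1X_2X_3$ is equally likely to be the longest, and $X_3-W$ has the law of $G$. So
$$\E\,\LD(x_n)=\E F_V(1)=1/3 .$$
The vector $x_n-W$ is independent of $V$ and has law $N(0,(3/2-2n^{-1/2})\Sigma)$. By exchangeability,
$$\E\,\LDn(x_n)=\PP(x_n-W\in A_V)=\E F_V(r_n),\qquad r_n=\Big(1-\frac4{3\sqrt n}\Big)^{-1/2}\geq1+\frac2{3\sqrt n}.$$

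We have $F_v(1)\leq\PP(|G|^2\leq3|v|^2)$, and $|G|^2$ and $3|V|^2$ have the same continuous law. Hence $\PP(F_V(1)>5/6)\leq1/6$, and
\begin{equation}\label{nondeg}
\E\big[F_V(1)(1-F_V(1))\big]\geq\tfrac16\big(\tfrac13-\tfrac16\big)=\tfrac1{36}.
\end{equation}
For $r\geq1$, the event $G\notin rA_V$ implies
$$3(r-1)|V|^2<|G|^2-3|V|^2+2|\langle G,V\rangle|,$$
and the right side has $L^2$ norm at most $C\Lambda_1$. Also, $\E e^{-s|V|^2/\tau}=\prod_j(1+s\tau_j/\tau)^{-1/2}\leq(1+s)^{-1/2}$, which gives $\PP(|V|^2\leq\delta\tau)\leq e\sqrt\delta$. Thus, for $r>1$ and $\delta>0$,
$$1-\E F_V(r)\leq e\sqrt\delta+\frac{C\Lambda_1}{(r-1)\delta\tau}.$$
So there is a universal $C_0$ such that $\E F_V(r_*)\geq71/72$ for $r_*=1+C_0\Lambda_1/\tau$. Let $t=\min\{1,(r_n-1)/(r_*-1)\}$. Then $F_v(r_n)\geq F_v(1)^{1-t}F_v(r_*)^t$. By \eqref{elem} and \eqref{nondeg},
$$\E\Delta_n(M)\geq\E[F_V(r_n)-F_V(1)]\geq t\,\E\big[F_V(1)(F_V(r_*)-F_V(1))\big]\geq t/72 .$$
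This completes the proof of (a).

\emph{Level sets.} If $\langle X_1,X_2\rangle\leq0$ then $0\in A(X_1,X_2)$, so $\LD(0)\geq1/2$. Let $\phi(v,x)=\PP(x-W\in A_v)$, so that $\LD(x)=\E\phi(V,x)$. The function $\phi(v,\cdot)$ is even and log-concave, hence largest at $0$. By \eqref{elem}, for $0\leq t\leq1$,
\begin{equation}\label{slope}
\LD((1-t)x)\geq\LD(x)+t\gamma(x),\qquad\gamma(x):=\E\big[\phi(V,x)(\phi(V,0)-\phi(V,x))\big]\geq0 .
\end{equation}
Let $J'\subset(0,\LD(0))$ be a compact interval with $J$ in its interior. We claim that $\gamma\geq\gamma_0$ on $\{\LD\in J'\}$ for some $\gamma_0>0$.

If not, take $y_k$ with $\LD(y_k)\in J'$ and $\gamma(y_k)\to0$. The sequence is bounded, by \eqref{vanish}. Along a subsequence, $y_k\to y$ weakly and $|y_k|^2\to|y|^2+s$ with $s\geq0$. Then $|y_k-a|^2\to|y-a|^2+s$ for every $a$. Since $|y-W\pm v|^2$ have no atoms,
$$\phi(v,y_k)\to\phi_*(v):=\PP\Big(\max_\pm|y-W\pm v|^2+s\leq4|v|^2\Big).$$
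For the same reason, $\phi_*$ and $\phi(\cdot,0)$ are continuous. As $\gamma(y_k)\to0$, the nonnegative function $\phi_*(\phi(\cdot,0)-\phi_*)$ vanishes on the support $M_1$ of $V$, which is a subspace of dimension at least two. For $v\neq0$ we have $\phi(v,0)>0$, because $A_v\supset B(0,|v|)$. The ratio $\phi_*/\phi(\cdot,0)$ is thus continuous and $\{0,1\}$-valued on the connected set $M_1\setminus\{0\}$, so it is constant there. Then $\lim_k\LD(y_k)=\E\phi_*(V)$ is $0$ or $\LD(0)$. Neither lies in $J'$, and the claim follows.

Now take $\epsilon>0$ so small that $t=3\epsilon/\gamma_0\leq1/2$ and $J+[-\epsilon,\epsilon]\subset J'$. Let $\lambda\in J$ and $|\LD(x)-\lambda|\leq\epsilon$. By \eqref{slope}, $x^+=(1-t)x$ has depth at least $\lambda+2\epsilon$. Also by \eqref{slope}, $x^-=x/(1-t)$ has depth at most $\LD(x)$. If $\LD(x^-)\geq\lambda-\epsilon$, then $\LD(x^-)\in J'$, and \eqref{slope} would give $\LD(x)\geq\lambda+2\epsilon$. So $\LD(x^-)<\lambda-\epsilon$. The segment from $x^+$ to $x^-$ contains $x$ and lies in $B(x,2t|x|)$. As $\{\LD\in J'\}$ is bounded, $r_\lambda(\epsilon)\leq C_{\Sigma,J}\,\epsilon$. Part (c) now follows from part (a) and Theorems \ref{convunif} and \ref{levels}. \QEDB

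\textit{Proof of Theorem \ref{minimax}}

We adjoin functions as points, in the manner of Kat\v{e}tov \cite{kat}, and reduce the problem to estimating a measure in $W_1$. For that problem the rate $n^{-1/D}$ is known \cite{singh}; we include the short argument that we need.

In $(\R^D,\|\cdot\|_\infty)$ let $K_1=[0,1]^D$, $K_2=[-5,-3]\times\{0\}^{D-1}$ and $K=K_1\cup K_2$. Let $\mathcal H$ be the set of $1$-Lipschitz functions $K_1\to[0,1]$, with the supremum distance. On the disjoint union $M=K\cup\mathcal H$ put
$$d(h,a)=4+h(a)\quad(a\in K_1),\qquad d(h,b)=3\quad(b\in K_2).$$
Distances between $K_1$ and $K_2$ lie in $[3,6]$, and the triangle inequality is checked directly. The space is compact by the Arzel\`a--Ascoli theorem. The upper bound is \eqref{rateD}.

Let $Q$ be a law on $K_1$ with density at most $2$, and let $P$ be the average of $Q$ and the uniform law on $K_2$. For $a\in K_1$ and $b\in K_2$ we have $d(a,b)=a_1-b_1$, the difference of the first coordinates. A shell of width $\delta$ about a point of $K_1$ meets $K_1$ in volume at most $2D\delta$. These two facts show that $P\in\mathcal P$.

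A point $h\in\mathcal H$ lies in no lens of two points of the same $K_i$. For $a\in K_1$ and $b\in K_2$, it lies in $A(a,b)$ exactly when $-b_1\geq4+h(a)-a_1$, and this threshold belongs to $[3,5]$. Writing $h_0$ for the zero function, we get
\begin{equation}\label{reduce}
\LD(h)=\frac14\int(1+a_1-h(a))\,Q(da),\qquad\LD(h_0)-\LD(h)=\frac14Qh .
\end{equation}

Let $k$ be the least even integer with $k^D\geq4n$. Divide $K_1$ into $k^D$ cubes of side $1/k$, and group them into $N=k^D/2$ pairs. Let $\omega$, uniform on $\{0,1\}^N$, select one cube from each pair. Let $Q_\omega$ be uniform on the selected cubes, and let $\LD_\omega$ be the corresponding depth.

Given the data, $\omega$ is uniform over the selections compatible with them, and at least $N/2$ pairs contain no observation. Let $\omega'$ be a conditionally independent copy of $\omega$ given the data. The expected proportion of pairs on which $\omega$ and $\omega'$ differ is then at least $1/4$. Let $h\in\mathcal H$ be the distance to the support of $Q_\omega$. Then $Q_\omega h=0$, while the average of $h$ over any cube not selected by $\omega$ is at least $c_D/k$. So $\E Q_{\omega'}h\geq c_D/(4k)$. By \eqref{reduce}, every estimator satisfies
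$$2\,\E\sup_M|\widetilde L_n-\LD_\omega|\geq\E\sup_M|\LD_\omega-\LD_{\omega'}|\geq\frac18\,\E Q_{\omega'}h\geq\frac{c_D}{32k}.$$
Since $k\leq Cn^{1/D}$, the lower bound follows. \QEDB

\begin{thebibliography}{99}\small

\bibitem{tukey} J. W. Tukey, Mathematics and the picturing of data, Proc. Internat. Congress of Mathematicians, Vol. 2, 1975, 523--531.

\bibitem{liu90} R. Y. Liu, On a notion of data depth based on random simplices, Ann. Statist. 18 (1990) 405--414.

\bibitem{liu11} Z. Liu, R. Modarres, Lens data depth and median, J. Nonparametr. Stat. 23 (2011) 1063--1074.

\bibitem{kvl} M. Kleindessner, U. von Luxburg, Lens depth function and $k$-relative neighborhood graph: versatile tools for ordinal data analysis, J. Mach. Learn. Res. 18 (2017).

\bibitem{cfgm} A. Cholaquidis, R. Fraiman, F. Gamboa, L. Moreno, Weighted lens depth: some applications to supervised classification, arXiv:2011.11140.

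\bibitem{gnf} G. Geenens, A. Nieto-Reyes, G. Francisci, Statistical depth in abstract metric spaces, Stat. Comput. 33 (2023); arXiv:2107.13779.

\bibitem{cfm} A. Cholaquidis, R. Fraiman, L. Moreno, Level sets of depth measures and central dispersion in abstract spaces, arXiv:2011.11146. Theorem numbers refer to this version.

\bibitem{lyu} L. Lyu, D. Zhou, Simultaneous inference for centre-outward rankings of random objects, arXiv:2610.18533.

\bibitem{fgm} R. Fraiman, F. Gamboa, L. Moreno, Connecting pairwise geodesic spheres by depth: DCOPS, J. Multivariate Anal. 169 (2019) 81--94.

\bibitem{wynne} G. Wynne, S. Nagy, Statistical depth meets machine learning: kernel mean embeddings and depth in functional data analysis, Int. Stat. Rev. 93 (2025) 317--348.

\bibitem{gyk} F. Gnettner, H. Yeon, P. Kokoszka, Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator, arXiv:2607.16092.

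\bibitem{dubey} P. Dubey, Y. Chen, H.-G. M\"uller, Metric statistics: exploration and inference for random objects with distance profiles, Ann. Statist. 52 (2024) 757--792.

\bibitem{wang} X. Wang, J. Zhu, W. Pan, J. Zhu, H. Zhang, Nonparametric statistical inference via metric distribution function in metric spaces, J. Amer. Statist. Assoc. 119 (2024).

\bibitem{bl} W. Bednorz, R. Lata{\l}a, On the boundedness of Bernoulli processes, Ann. of Math. 180 (2014) 1167--1203; arXiv:1305.4292.

\bibitem{tal} M. Talagrand, Regularity of Gaussian processes, Acta Math. 159 (1987) 99--149.

\bibitem{lt} M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

\bibitem{gnsu} F. G\"otze, A. Naumov, V. Spokoiny, V. Ulyanov, Large ball probabilities, Gaussian comparison and anti-concentration, Bernoulli 25 (2019) 2538--2563; arXiv:1708.08663.

\bibitem{maurer} A. Maurer, A chain rule for the expected suprema of Gaussian processes, Theoret. Comput. Sci. 650 (2016) 109--122.

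\bibitem{chu} Y. Chu, M. Raginsky, A chain rule for the expected suprema of Bernoulli processes, arXiv:2304.14474.

\bibitem{vw} A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

\bibitem{cuevas} A. Cuevas, W. Gonz\'alez-Manteiga, A. Rodr\'iguez-Casal, Plug-in estimation of general level sets, Aust. N. Z. J. Stat. 48 (2006) 7--19.

\bibitem{dudley} R. M. Dudley, The speed of mean Glivenko--Cantelli convergence, Ann. Math. Statist. 40 (1969) 40--50.

\bibitem{blg} E. Boissard, T. Le Gouic, On the mean speed of convergence of empirical and occupation measures in Wasserstein distance, Ann. Inst. Henri Poincar\'e Probab. Stat. 50 (2014) 539--563.

\bibitem{rao} R. Ranga Rao, Relations between weak and uniform convergence of measures with applications, Ann. Math. Statist. 33 (1962) 659--680.

\bibitem{hoeff} W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293--325.

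\bibitem{borell} C. Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974) 239--252.

\bibitem{kat} M. Kat\v{e}tov, On universal metric spaces, General Topology and its Relations to Modern Analysis and Algebra VI, Heldermann, 1988, 323--330.

\bibitem{singh} S. Singh, B. P\'oczos, Minimax distribution estimation in Wasserstein distance, arXiv:1802.08855.

\end{thebibliography}

\end{document}
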